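# A Damped Block-Jacobi Algorithm for Non-Symmetric Joint Diagonalization with a Universal Radius of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the Non-symmetric Joint Diagonalization (NsJD) of complex matrices. The block-Jacobi method of Shen and Kleinsteuber converges quadratically in an unspecified neighbourhood of an essentially unique solution. We show that a damped variant needs no uniqueness and has an absolute radius of convergence. For every jointly diagonalizable family without a common null vector, and every pivot order, it converges quadratically from every normalized pair within relative Frobenius distance $\varepsilon\le 1/500$ of a normalized solution. In $s$ sweeps the off-norm shrinks at least by the factor $(250\varepsilon/\sqrt s)^s$, whatever the size, number and spectral gaps of the matrices. This rate is sharp for the algorithm, up to constants. For noisy data, the method reaches at most 20 times the off-norm of any normalized pair within the same distance. For the diagonalizable families above, adding balancing steps and plane rotations gives convergence from every invertible initial pair, with an eventually quadratic rate.

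**Key words:** Non-symmetric joint diagonalization, block Jacobi algorithm, Levenberg–Marquardt damping, gap-free convergence, global convergence.

## 1 Introduction

Joint Diagonalization (JD) asks for a change of coordinates that makes several matrices diagonal at once. It is a basic tool in blind source separation and tensor decomposition. In its non-symmetric form (NsJD), the matrices are multiplied from the left and from the right by two unrelated invertible matrices.

Jacobi methods approach such problems through a sequence of very small subproblems, cf. [3, 4] for the unitary case. For NsJD, Shen and Kleinsteuber [1] proposed a block-Jacobi method with Newton steps. Using [2], they proved local quadratic convergence when the exact solution is essentially unique, that is, when a collinearity measure $\rho$ of the diagonal forms is less than one. They give no radius of convergence.

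Explicit convergence regions are known for related iterations, and they shrink with the spectral gap. The two-sided Newton-type method of Khouja, Mourrain and Yakoubsohn [5, Theorem 5] requires a residual of the order of the squared gap. The recent analysis of a non-unitary Jacobi method for one matrix in [6] requires off-diagonal entries of the order of the gap divided by the dimension. Clusters can also be detected by a threshold and treated separately, cf. [7]. Levenberg–Marquardt theory [8, 9] allows non-isolated solutions, but its radius depends on an error bound constant, which here is the inverse gap. Outside the class of Jacobi methods, one can pass generic linear combinations to an eigensolver [10]. For orthogonal JD, that approach has gap-free probabilistic error bounds [11].

In this work we keep the two-dimensional search subspaces of [1] and replace the Newton step by a damped least squares step. Theorem 1 removes the uniqueness assumption and gives a radius, a superlinear rate and a noise factor that involve only absolute constants. We are not aware of an earlier guarantee of this kind for non-unitary JD. Its hypothesis concerns the distance to a solution, so it is not a computable test like those of [5, 6]. Theorem 2 removes the locality assumption for exact data, by an initial phase that is finite but whose length we do not bound. Section 6 shows that our rate is sharp, and that the radius of the undamped method can be $O(\sqrt{1-\rho})$. All results are in exact arithmetic.

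Several ingredients are borrowed. Linearized pairwise subproblems and triangular updates appear in [12, 13], and damping by the squared residual norm is the rule of [8]. Rates of the form $(c/\sqrt s)^s$ were derived from summability for quasi-Newton methods in [14]. The initial phase combines norm reduction and operator scaling [15, 16], Kogbetliantz rotations [17], and generic combinations [10, 11]. The new step is to show that a damped sweep moves closer to every nearby solution, up to phases, however small the gaps are.

## 2 Non-symmetric JD without uniqueness

Let $m\ge2$. We write $\|\cdot\|$ for Euclidean and Frobenius norms, $|\cdot|$ for the norm of $\mathbb C$ and $\mathbb C^2$, $\|\cdot\|_2$ for the spectral norm, and $\langle u,v\rangle=u^{\mathsf H}v$. A tuple $M=(M_1,\dots,M_n)$ of $m\times m$ matrices is regarded as one matrix with entries $M_{jk}\in\mathbb C^n$. Ordinary matrices multiply it from either side. Its off-diagonal part is $\operatorname{off}M$, its *off-norm* is $\|\operatorname{off}M\|$, and $M[w]:=\sum_i w_iM_i$ for $w\in\mathbb C^n$.

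Given data $C=(C_1,\dots,C_n)$ and a pair $X=(X_L,X_R)\in Gl(m)\times Gl(m)$, put $M(X):=X_L^{\mathsf H}CX_R$. The pair is a *joint diagonalizer* if $M(X)$ is diagonal. We call the data *exact* if

$$C=A_L\operatorname{diag}(z_1,\dots,z_m)A_R^{\mathsf H},\qquad A_L,A_R\in Gl(m),\quad z_k\in\mathbb C^n\setminus\{0\}.\tag{1}$$

The condition $z_k\ne0$ says that the $C_i$ have no common null vector. It is implied by the hypothesis $\rho<1$ of [1], where $\rho$ is the largest of the numbers $|z_j^{\mathsf H}z_k|/(\|z_j\|\|z_k\|)$, $j\neq k$, and a zero vector counts as giving the value 1. We allow $\rho=1$. Let $\rho_*$ be the largest of these numbers that is less than 1, with $\rho_*=0$ if there is none, and define the *gap* $\gamma:=\sqrt{1-\rho_*}>0$.

**Definition 1.** *A tuple is* normalized *if its diagonal entries are unit vectors. A pair $X$ is normalized if $M(X)$ is. The* relative distance *from $X$ to $X^\circ$ is*

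$$\operatorname{dist}(X,X^\circ):=\big(\|A-I\|^2+\|B-I\|^2\big)^{1/2},\qquad A=X_L^{\mathsf H}(X_L^\circ)^{-\mathsf H},\quad B=X_R^{-1}X_R^\circ .$$

These matrices satisfy $M(X)B=AM(X^\circ)$. To *normalize* $X$ means to divide column $j$ of $X_L$ by $\|M(X)_{jj}\|$ for each $j$. This replaces the unit-column convention of [1]. For exact data it is a smooth operation near every joint diagonalizer.

The following error bound takes over the role of a non-degenerate Hessian.

**Lemma 1.** *Let the data be exact, and let $Y$ be a normalized diagonal tuple in the closure of the set of all tuples $M(X)$. If $h:=\|M(X)-Y\|<\gamma/2$, then there is a pair $X^\circ$ with $M(X^\circ)=Y$ and $\operatorname{dist}(X,X^\circ)\le h/(\gamma-h)$.*

*Proof.* Every polynomial $\det M(X)[w]$ is a multiple of $\prod_k w^{\mathsf T}z_k$. Hence so is the nonzero polynomial $\det Y[w]=\prod_kw^{\mathsf T}Y_{kk}$. By unique factorization, the $Y_{kk}$ are the $z_k$ up to order and nonzero factors. Thus $M:=M(X)=A_0YB_0^{-1}$ for some invertible $A_0,B_0$.

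The linear map $L(A,B):=AY-YB$ acts entrywise, by $(A_{jk},B_{jk})\mapsto A_{jk}Y_{kk}-B_{jk}Y_{jj}$. The Gram matrices of these blocks have eigenvalues $1\pm|Y_{jj}^{\mathsf H}Y_{kk}|$. So the nonzero singular values of $L$ are at least $\gamma$.

Let $P$ be the orthogonal projector onto $\ker L$, and let $\mathcal I:=\{(A,B):MB=AY\}$. The map $(A,B)\mapsto(A_0A,B_0B)$ is an isomorphism from $\ker L$ to $\mathcal I$. For $V=(A,B)\in\mathcal I$ we have $LV=(M-Y)B$, so

$$\gamma\|V-PV\|\le h\|B\|_2 .$$

Since $h<\gamma$, the map $P:\mathcal I\to\ker L$ is injective, hence bijective. Choose $V\in\mathcal I$ with $PV=(I,I)$. Then $\varepsilon:=\|V-(I,I)\|$ satisfies $\gamma\varepsilon\le h(1+\varepsilon)$, so $\varepsilon\le h/(\gamma-h)<1$. Therefore $A,B$ are invertible, and $X^\circ=(X_LA^{-\mathsf H},X_RB)$ has the required properties. ∎

## 3 Analysis of a damped diagonality measure

Fix unit vectors $d_1,\dots,d_m\in\mathbb C^n$ and $\mu>0$. For all $j,k$, equal or not, define

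$$J_{jk}:\mathbb C^2\to\mathbb C^n,\qquad J_{jk}(\alpha,\beta):=\alpha d_k-\beta d_j,\tag{2}$$

$$N_{jk}(v):=\min_{x\in\mathbb C^2}\Big(|x|^2+\frac{\|v-J_{jk}x\|^2}{\mu^2}\Big)^{1/2},\qquad K_{jk}(u):=N_{jk}(J_{jk}u).$$

These are quadratic versions of Peetre's $K$-functional. The norm $N_{jk}$ measures a residual in position $(j,k)$. The seminorm $K_{jk}$ measures the part of an error that is visible at the scale $\mu$. Omitting indices and using $\|J\|_2\le\sqrt2$, we have

$$N(v)\le\|v\|/\mu,\qquad \|v\|\le\sqrt{2+\mu^2}\,N(v),\qquad K(u)\le|u|.\tag{3}$$

Products and conjugates in $\mathbb C^2$ are taken componentwise. The next lemma gives product rules that involve no gap.

**Lemma 2.** *For all $j,l,k$, all $x=(\alpha,\beta)$ and $u=(e,f)$ in $\mathbb C^2$, and all $v\in\mathbb C^n$:*

- (a) $K_{kj}(\bar u)=K_{jk}(u)$;
- (b) $K_{jk}(xu)\le\sqrt2\,\big(K_{jl}(x)|u|+|x|K_{lk}(u)\big)$;
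- (c) $N_{jk}(vf)\le\|v\|K_{lk}(u)/\mu+\tfrac54N_{jl}(v)|u|$.

*Proof.* By definition, $K(u)^2$ is the minimum of $|u_1|^2+\|Ju_2\|^2/\mu^2$ over all splittings $u=u_1+u_2$. Since the $d_j$ are unit vectors,

$$\|J_{jk}u\|^2=|u|^2-2\operatorname{Re}(e\bar f\,d_j^{\mathsf H}d_k)=\|J_{kj}\bar u\|^2 ,$$

which gives (a).

An optimal splitting satisfies $\mu^2u_1=J^{\mathsf H}Ju_2$. Hence $|u|^2=|u_1|^2+|u_2|^2+2\|Ju_2\|^2/\mu^2$, and the Cauchy–Schwarz inequality gives

$$|u_2|\le|u|,\qquad |u_1|+\frac{\|Ju_2\|}\mu\le\sqrt2K(u),\qquad |u_2|+\frac{\|Ju_2\|}{\mu}\le\frac54|u|.\tag{4}$$

From (2) we also have the identity

$$J_{jk}(xu)=\alpha J_{lk}u+(J_{jl}x)f.\tag{5}$$

For (b), split $x$ and $u$ optimally for $K_{jl}$ and $K_{lk}$, and write $xu=x_1u+x_2u_1+x_2u_2$. By (3) and (5),

$$K_{jk}(xu)\le|x_1||u|+|x||u_1|+\big(|x|\|J_{lk}u_2\|+\|J_{jl}x_2\||u|\big)/\mu .$$

Now apply (4).

For (c), write $u_i=(e_i,f_i)$. Choose $x$ and $g$ with $v=J_{jl}x+\mu g$ and $|x|^2+\|g\|^2=N_{jl}(v)^2$. First, $N_{jk}(vf_1)\le\|v\|K_{lk}(u)/\mu$. Second, (5) gives

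$$vf_2=\big(J_{jk}(xu_2)+\mu gf_2\big)-\alpha J_{lk}u_2 .$$

Thus $N_{jk}(vf_2)\le N_{jl}(v)\big(|u_2|+\|J_{lk}u_2\|/\mu\big)$, and (4) completes the proof. ∎

## 4 Damped block-Jacobi for non-symmetric joint diagonalization

Each pivot of the following algorithm solves a positive definite $2\times2$ system and changes one row and one column. A sweep costs $O(nm^3)$ operations. The pivot order is arbitrary and may change between sweeps.

---

**Algorithm 1.** *Damped block-Jacobi algorithm*

**Step 1:** Take a normalized pair $X=X^{(0)}$ and put $s=0$. Throughout, $M=M(X)$.

**Step 2:** Put $r_s=\|\operatorname{off}M\|$, and stop if $r_s=0$. Otherwise fix $\mu=50r_s$ and $d_j=M_{jj}$ for this sweep.

**Step 3:** Visit each ordered pair $(j,k)$, $j\ne k$, once. Using the current entry $M_{jk}$, compute

$$\theta=(\alpha,\beta)=-(J_{jk}^{\mathsf H}J_{jk}+\mu^2I)^{-1}J_{jk}^{\mathsf H}M_{jk},$$

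and update $X_L\leftarrow X_L(I+\bar\alpha e_ke_j^{\mathsf T})$ and $X_R\leftarrow X_R(I-\beta e_je_k^{\mathsf T})$. Here $e_j$ is the $j$-th standard basis vector.

**Step 4:** Normalize $X$, call the result $X^{(s+1)}$, increase $s$, and return to Step 2.

---

If the algorithm stops, we regard the sequence as constant from then on.

Consider the pivot $(j,k)$, with current entry $v=M_{jk}$. Put $p:=(v+J\theta)/\mu$ and $b_{jk}:=N_{jk}(v)$. The minimum defining $N(v)$ is attained at $-\theta$, so

$$b_{jk}^2=|\theta|^2+\|p\|^2,\qquad \mu\theta=-J^{\mathsf H}p .$$

It follows that $\langle p,Jx+\mu g\rangle/\mu=-\langle\theta,x\rangle+\langle p,g\rangle$. Hence, for all $v'\in\mathbb C^n$ and $u\in\mathbb C^2$,

$$\frac{\langle p,v\rangle}\mu=b_{jk}^2,\qquad \frac{|\langle p,v'\rangle|}\mu\le b_{jk}N(v'),\qquad \langle\theta,u\rangle=-\frac{\langle p,Ju\rangle}\mu.\tag{6}$$

Set $b_{jj}=0$, $\mathbf b=(b_{jk})$ and $b=\|\mathbf b\|$. We call normalized tuples $M,Y$ *aligned* if $Y_{jj}^{\mathsf H}M_{jj}\ge0$ for all $j$. To restore alignment we will use

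$$\Big|\frac{c'}{|c'|}-\frac c{|c|}\Big|\le\frac{|c'-c|}{\sqrt{|c||c'|}}\qquad(c,c'\in\mathbb C\setminus\{0\}),\tag{7}$$

which follows by expanding the squares.

**Lemma 3.** *Let $M,Y$ be normalized and aligned, with off-norms $r$ and $\eta$, where $r>20\eta$. Suppose that $MB=AY$ and $\varepsilon:=\|(A-I,B-I)\|\le1/200$. Then a sweep applied to $M$ is well defined, and its normalized result $M'$ has off-norm*

$$r'\le52\,b\,r.\tag{8}$$

*There is a unitary diagonal $\Lambda$ such that $M'$ is aligned with $Y'=\Lambda^{-1}Y$, and the correspondingly updated matrices satisfy $M'B'=A'Y'$ and $\varepsilon':=\|(A'-I,B'-I)\|\le0.03$. If moreover $r'\ge20\eta$, then*

$$\varepsilon'^2\le\varepsilon^2-b^2/3\qquad\text{and}\qquad\|M-Y\|\le1.2\,r.\tag{9}$$

*Proof.* From $M-Y=((A-I)Y-Y(B-I))B^{-1}$ we get $\|M-Y\|\le\sqrt2(1+\eta)\varepsilon/(1-\varepsilon)$. Together with $r\le\eta+\|M-Y\|$ and $\eta<r/20$, this gives

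$$r\le0.0075,\qquad\mu\le0.375,\qquad\|M-Y\|\le1.43\,\varepsilon.\tag{10}$$

Alignment is not needed for (10). Below, inequalities between real matrices are entrywise.

*Part 1: the residual.* Let $D=\operatorname{diag}(d_j)$, and let $R$ be the current tuple minus $D$. The pivot $(j,k)$ replaces $R$ by

$$(I+\alpha e_je_k^{\mathsf T})\big(R+(J_{jk}\theta)e_je_k^{\mathsf T}\big)(I-\beta e_je_k^{\mathsf T}).$$

We view this as three stages. First the entry $v=R_{jk}$ is replaced by $\mu p$, whose norm is at most $\mu b_{jk}\le\|v\|$. A row operation and a column operation follow.

Let $\hat R_{jk}$ and $\hat N_{jk}$ be the maxima of $\|R_{jk}\|$ and $N_{jk}(R_{jk})$ over all stages of Step 3, including its start. Let $\boldsymbol\alpha,\boldsymbol\beta$ be the matrices of the moduli of the step parameters. The total change of each entry caused by row and column operations is bounded by the corresponding entry of

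$$W:=\boldsymbol\alpha\hat R+\hat R\boldsymbol\beta,\qquad\|W\|\le\sqrt2\,b\|\hat R\|.$$

Consequently $\|\hat R\|\le r+\sqrt2\,b\|\hat R\|$. The same holds for every initial segment of the sweep.

Suppose that $\|\hat R\|\le1.05r$ for the first $t$ pivots. By (3), the first $t+1$ numbers $b_{jk}$ have Euclidean norm at most $1.05r/\mu=0.021$. For the first $t+1$ pivots we then have $\|\hat R\|\le r/(1-0.021\sqrt2)<1.05r$. By induction,

$$b\le\|\hat R\|/\mu\le0.021,\qquad\|W\|\le0.03\,\mu b<0.0003.\tag{11}$$

Before its pivot, $R_{jk}$ is within $W_{jk}$ of $v$. Afterwards it is within $W_{jk}$ of $\mu p$. Diagonal entries stay within $W_{jj}$ of zero. Therefore $\hat N\le\mathbf b+W/\mu$. Since $\hat R\le1.47\hat N$ by (3) and (10), we obtain

$$\|\hat N\|\le1.03\,b,\qquad\|W\|\le2.2\,b^2.\tag{12}$$

At the end of Step 3 we have $\|R\|\le\mu b+\|W\|\le51.5\,br$. The diagonal has moved by at most $\|W\|$. So Step 4 is well defined, and it multiplies the tuple from the left by a diagonal matrix $T$ with $\|T-I\|\le1.001\|W\|$. This proves (8).

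*Part 2: a rough bound on the error.* At the pivot $(j,k)$, multiply $A$ from the left by $I+\alpha e_je_k^{\mathsf T}$, and $B$ by $I+\beta e_je_k^{\mathsf T}$. This preserves $MB=AY$.

Let $E$ be the matrix with entries $E_{jk}=((A-I)_{jk},(B-I)_{jk})\in\mathbb C^2$. Let $\hat E_{jk}$ and $\hat K_{jk}$ be the maxima of $|E_{jk}|$ and $K_{jk}(E_{jk})$ during Step 3. The total change of $E$ is bounded entrywise by $\mathbf b+\mathbf b\hat E$, so

$$\|\hat E\|\le\frac{\varepsilon+b}{1-b}\le0.027.\tag{13}$$

Let tildes denote values at the end of Step 3. Initially $c_j=Y_{jj}^{\mathsf H}d_j$ is real and at least $0.992$, by alignment and (10). During Step 3 the number $Y_{jj}^{\mathsf H}M_{jj}$ changes by at most $W_{jj}$. By (7), the phases that restore alignment therefore satisfy $\|\Lambda-I\|\le1.02\|W\|$. The updated matrices are $A'=T\tilde A\Lambda$ and $B'=\tilde B$. Hence

$$\varepsilon'\le\tilde\varepsilon+1.027\,(1.001+1.02)\|W\|\le\tilde\varepsilon+5b^2\le0.03.\tag{14}$$

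*Part 3: the visible error is of order $b$.* From now on let $r'\ge20\eta$. Then (8) gives $\eta/\mu\le0.052\,b$. Put $\Delta=Y-D$. Before and after each pivot, the relation $(D+R)B=A(D+\Delta)$ reads

$$J_{jk}E_{jk}=R_{jk}-\Delta_{jk}+G_{jk},\qquad G:=R(B-I)-(A-I)\Delta.\tag{15}$$

By Lemma 2(c) and (3), at all these times $N_{jk}(G_{jk})\le Q_{jk}$, where

$$Q:=\hat R\hat K/\mu+\tfrac54\hat N\hat E+\hat E\hat\Delta/\mu,\qquad\hat\Delta_{jk}:=\|\Delta_{jk}\|.$$

At the start $R_{jj}=0$, and the range of $J_{jj}$ is $\mathbb Cd_j$. So (15) shows that $Y_{jj}$ is within $\mu Q_{jj}$ of the line $\mathbb Cd_j$. By alignment,

$$\|\Delta_{jj}\|^2=2(1-c_j)\le2(1-c_j^2)\le2\mu^2Q_{jj}^2 .$$

Put $q=\|Q\|$, $a=\|\hat K\|$ and $\delta=\|\Delta\|/\mu$. The last estimate, the identity (15), and the definition of $Q$ with (11)–(13) give, in turn,

$$\delta\le\sqrt2q+0.052b,\qquad a\le1.03b+\delta+q,\qquad q\le0.021a+0.035b+0.027\delta .$$

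Inserting the first two inequalities into the third yields $q\le0.06b+0.09q$. Thus

$$q\le0.066\,b,\qquad\delta\le0.15\,b,\qquad a\le1.25\,b.\tag{16}$$

In particular, the initial tuple satisfies $\|M-Y\|\le r+0.15\mu b\le1.2r$.

*Part 4: descent.* The pivot $(j,k)$ adds $\theta$ times row $k$ of $(A,B)$ to row $j$ of $E$. It therefore changes $\|E\|^2$ by at most

$$2\operatorname{Re}\langle\theta,E_{jk}\rangle+2\operatorname{Re}\Big\langle\theta,\sum_lE_{jl}\overline{E_{kl}}\Big\rangle+1.027^2\,b_{jk}^2 .$$

By (6) and (15),

$$\operatorname{Re}\langle\theta,E_{jk}\rangle\le-b_{jk}^2+b_{jk}\big(\|Y_{jk}\|/\mu+Q_{jk}\big).$$

By (6) and Lemma 2(a), (b),

$$\Big|\Big\langle\theta,\sum_lE_{jl}\overline{E_{kl}}\Big\rangle\Big|\le\sqrt2\,b_{jk}\big(\hat K\hat E^{\mathsf T}+\hat E\hat K^{\mathsf T}\big)_{jk}.$$

Summing over the pivots, and using the Cauchy–Schwarz inequality, (13) and (16), we get

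$$\begin{aligned}\tilde\varepsilon^2-\varepsilon^2&\le-2b^2+2b(\eta/\mu+q)+4\sqrt2\,ba\|\hat E\|+1.027^2b^2\\&\le(-2+0.236+0.191+1.055)\,b^2\le-b^2/2 .\end{aligned}$$

In particular $\tilde\varepsilon\le1/200$. Now (14) gives $\varepsilon'^2\le\tilde\varepsilon^2+(10\tilde\varepsilon+25b^2)b^2\le\tilde\varepsilon^2+0.07b^2$, and (9) follows. ∎

We can now state the main result.

**Theorem 1.** *Let $C$ be any tuple, and let $X^{(0)},X^\circ$ be normalized pairs with $\varepsilon:=\operatorname{dist}(X^{(0)},X^\circ)\le1/500$. Put $\eta=\|\operatorname{off}M(X^\circ)\|$. Run Algorithm 1 with arbitrary pivot orders.*

*(i) The iterates are well defined up to the first index $\tau\le\infty$ with $r_\tau\le20\eta$. Up to and including that index, they stay within relative distance $0.03$ of $X^\circ$, after a change of the phases of the columns of $X_L^\circ$. For $1\le s<\tau$,*

$$r_s\le\frac{r_{s-1}}2\qquad\text{and}\qquad r_s\le\Big(\frac{250\,\varepsilon}{\sqrt s}\Big)^sr_0.\tag{17}$$

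*(ii) If $\eta=0$, so that the data are exact, then (17) holds for all $s\ge1$, and*

$$r_{s+1}\le500\,r_s^2/\gamma\qquad(s\ge0).\tag{18}$$

*The pairs $X^{(s)}$ converge Q-quadratically to an invertible joint diagonalizer, whether or not it is essentially unique.*

*Proof.* (i) We may assume $r_0>20\eta$. Let $Y=M(X^\circ)$. Apply (7) with $c=1$ and $c'=Y_{jj}^{\mathsf H}M(X^{(0)})_{jj}$. By (10), the phases that align $Y$ with $M(X^{(0)})$ satisfy $\|\Lambda-I\|\le1.44\varepsilon$. After this change of phases the distance is $\varepsilon_0\le2.5\varepsilon\le1/200$.

Lemma 3 now applies inductively. Its conclusion (9) holds for each sweep that ends at an index $s<\tau$, and its other conclusions hold for the sweep that ends at $\tau$. If $b_t$ is the value of $b$ in the sweep starting from $X^{(t)}$, then

$$\sum_{t<s}b_t^2\le3(2.5\varepsilon)^2\qquad(s<\tau).$$

Note that $52\cdot2.5\sqrt3<250$. So (8) gives $r_s\le250\varepsilon r_{s-1}\le r_{s-1}/2$. By the inequality of arithmetic and geometric means,

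$$\frac{r_s}{r_0}\le\prod_{t<s}52b_t\le\Big(\frac{52^2}s\sum_{t<s}b_t^2\Big)^{s/2}\le\Big(\frac{250\varepsilon}{\sqrt s}\Big)^s.$$

(ii) If $\tau$ is finite, then $r_s=0$ for $s\ge\tau$, so (17) always holds. If $r_s>\gamma/1000$, then (18) follows from $r_{s+1}\le r_s/2$.

Let $0<r_s\le\gamma/1000$. By (9), $M(X^{(s)})$ is within $1.2r_s$ of a normalized diagonal form of $C$. Lemma 1 supplies a normalized joint diagonalizer at distance at most $1.21r_s/\gamma\le1/500$ from $X^{(s)}$. Applying the argument of (i) to this reference pair gives (18), and also $b_s\le2.5\sqrt3\cdot1.21r_s/\gamma\le6r_s/\gamma$.

By the argument for (13) and the bound on $T$, a sweep multiplies $X_L$ and $X_R$ by invertible matrices of the form $I+O(b_s)$. Since $\sum_{t\ge s}b_t=O(r_s)$, the products converge to an invertible pair $X^*$, and $\|X^{(s)}-X^*\|=O(r_s)$. The smooth map $\operatorname{off}M(\cdot)$ vanishes at $X^*$, so also $r_s=O(\|X^{(s)}-X^*\|)$. With (18), this gives $\|X^{(s+1)}-X^*\|=O(\|X^{(s)}-X^*\|^2)$. ∎

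Thus the off-norm reaches $\max\{20\eta,\zeta r_0\}$ within $O(\log(1/\zeta)/\log\log(1/\zeta))$ sweeps as $\zeta\to0$, with an absolute constant. The algorithm uses neither $\eta$ nor $\gamma$.

## 5 Convergence from arbitrary initial pairs

Let the data be exact. We call a unit vector $w\in\mathbb C^n$ *separating* if the numbers $|w^{\mathsf T}z_k|/\|z_k\|$ are nonzero and coincide only for collinear $z_k$. The other unit vectors lie in the zero sets of finitely many nonzero Hermitian forms. Hence almost every unit vector is separating.

---

**Algorithm 2.** *Globalized block-Jacobi algorithm*

Take any invertible pair $X$ and unit vectors $w_1,w_2,\dots$, and write $M=M(X)$. For $t=1,2,\dots$:

**Step 1:** Put $H_L=\sum_iM_iM_i^{\mathsf H}$ and $H_R=\sum_iM_i^{\mathsf H}M_i$. While the current $H_L$ (or $H_R$) has a $2\times2$ principal submatrix $P$ with $\operatorname{tr}P-2\sqrt{\det P}>1/t$, multiply the corresponding two rows (or columns) of $M$ by $(\det P)^{1/4}P^{-1/2}$.

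**Step 2:** While $\|\operatorname{off}M[w_t]\|>1/t$, take a $2\times2$ principal submatrix of $M[w_t]$ of largest off-norm. Apply to $M$ the two unitary plane transformations that diagonalize this submatrix by its singular value decomposition.

**Step 3:** Normalize a copy of $X$ and run Algorithm 1 on it. If a normalization is undefined, or a sweep fails to halve the off-norm, discard the copy and pass to the next $t$.

---

**Theorem 2.** *Let the data be exact, and let $(w_t)$ have a separating accumulation point. Then, from every invertible initial pair, Algorithm 2 reaches after finitely many operations a copy that is never discarded. The iterates of this copy converge Q-quadratically to an invertible joint diagonalizer.*

A sequence that is dense in the unit sphere meets the hypothesis for all exact data. For given data, so does almost every constant sequence.

*Proof.* The matrices $H_L,H_R$ are positive definite, since some $M[w]$ is invertible. A transformation in Step 1 lowers $\|M\|^2$ by $\operatorname{tr}P-2\sqrt{\det P}$. A transformation in Step 2 preserves $\|M\|$ and multiplies $\|\operatorname{off}M[w_t]\|^2$ by at most $1-2/(m(m-1))$. So both loops terminate, and the tuples remain bounded. Both steps preserve $|\det M[w]|$ for every $w$.

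Suppose that every copy is discarded. Choose a subsequence along which $w_t$ tends to a separating $w$ and the tuples after Steps 1 and 2 both converge. Call the second limit $F$. Then $S:=F[w]$ is diagonal and invertible.

In the first limit, every $2\times2$ principal submatrix of $H_L$ and $H_R$ has equal eigenvalues. Since the traces of $H_L$ and $H_R$ agree, $H_L=H_R=\lambda I$. Step 2 is unitary, so the same holds for $F$. Here $\lambda>0$, because $S\neq0$.

Every tuple has the form $A\operatorname{diag}(z_k)B^{-1}$. Taking QR decompositions of $A$ and $B$ and passing to a further subsequence, we get $F=UZV^{\mathsf H}$. Here $U,V$ are unitary, and $Z$ is an upper triangular tuple with $Z_{kk}\in\mathbb Cz_k$. All rows and columns of $Z$ have squared norm $\lambda$. The first column gives $\|Z_{11}\|^2=\lambda$, so the rest of the first row vanishes. By induction $Z$ is diagonal, with $\|Z_{kk}\|^2=\lambda$. Hence

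$$SS^{\mathsf H}=\lambda U\operatorname{diag}\Big(\frac{|w^{\mathsf T}z_k|^2}{\|z_k\|^2}\Big)U^{\mathsf H},\qquad F_iS^{-1}=U\operatorname{diag}\Big(\frac{(z_k)_i}{w^{\mathsf T}z_k}\Big)U^{\mathsf H}.$$

As $w$ is separating, equal entries in the first diagonal matrix force equal entries in the second. So $F_iS^{-1}$ is a polynomial in the diagonal matrix $SS^{\mathsf H}$, and $F$ is diagonal.

Along the subsequence, the tuples of the normalized copies therefore tend to the normalized diagonal tuple $F/\sqrt\lambda$. By Lemma 1, one of the copies satisfies the hypothesis of Theorem 1(ii). That copy is never discarded, a contradiction.

Finally, consider the first copy that is never discarded. Its tuples are normalized and their off-norms tend to zero, so a subsequence tends to a normalized diagonal tuple. By Lemma 1, Theorem 1(ii) applies from some iterate on. ∎

## 6 Sharpness of the results

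We close with two examples. The first shows that the method of [1] has no universal radius. That method keeps the columns of $X_L,X_R$ at unit length and takes Newton steps for the cost $\frac14\|\operatorname{off}M(X)\|^2$.

**Proposition 1.** *For every $\rho\in[1/\sqrt2,1)$ there are exact data with $m=3$, $n=2$, collinearity $\rho$ and joint diagonalizer $(I,I)$, and an initial pair within Frobenius distance $2\sqrt{1-\rho}$ of $(I,I)$, at which the Newton equation of [1, Algorithm 1] for the first pivot $(1,2)$ has no solution.*

*Proof.* Let $C=\operatorname{diag}(z_1,z_2,z_3)$ with $z_1=(1,0)$, $z_2=(\rho,\sqrt{1-\rho^2})$ and $z_3=(0,1)$. For $0<u<1$ and $c=\sqrt{1-u}$, take

$$X_L=[e_1,\;ce_2+\sqrt u\,e_3,\;e_3],\qquad X_R=[ce_1+\sqrt u\,e_3,\;e_2,\;e_3].$$

This pair is within $2\sqrt u$ of $(I,I)$. The pivot adds $\theta e_1$ to column 2 of $X_L$ and $\xi e_2$ to column 1 of $X_R$, and rescales both columns. Four times the cost is then

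$$\frac{\|c(\bar\theta z_1+\xi z_2)+uz_3\|^2}{(1+|\theta|^2)(1+|\xi|^2)}+\frac u{1+|\theta|^2}+\frac u{1+|\xi|^2}.$$

The linear part at zero is $2cu\sqrt{1-\rho^2}\operatorname{Re}\xi$. The quadratic part is

$$(1-u)\big(|\theta|^2+|\xi|^2+2\rho\operatorname{Re}(\theta\xi)\big)-(u+u^2)\big(|\theta|^2+|\xi|^2\big).$$

The direction $(1,-1)$ is an eigenvector of this form, with eigenvalue $(1-u)(1-\rho)-u-u^2$. This vanishes for some $u\in(0,1-\rho)$. The gradient is not orthogonal to $(1,-1)$, so the Newton equation is inconsistent there. ∎

As $u$ approaches this value, the Newton step becomes unbounded. The second example shows that (17) is the true gap-free rate of Algorithm 1, up to constants.

**Proposition 2.** *For all $s\ge1$ and $0<\varepsilon\le1/500$, there are exact data with $n=2$, $m=2s+2$ and $\rho<1$, and a normalized initial pair at relative distance $\varepsilon$ from a normalized joint diagonalizer, such that every pivot order gives*

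$$r_s\ge\frac17\Big(\frac{\varepsilon}{\sqrt s}\Big)^sr_0>0 .$$

*Proof.* Put $h=\varepsilon/\sqrt{s+1}$. Choose pairwise non-collinear unit vectors $d_1,\dots,d_m\in\mathbb R^2$ with $d_{2i+1}^{\mathsf T}d_{2i+2}=1-h^{2i}$ for $0\le i\le s$. Let

$$A=I+\frac h{\sqrt2}\sum_{i=0}^se_{2i+1}e_{2i+2}^{\mathsf T},\qquad C=A\operatorname{diag}(d_j)A^{-1},\qquad X^{(0)}=(I,I).$$

The distance to the joint diagonalizer $(A^{-\mathsf H},A)$ is $\varepsilon$. The only nonzero off-diagonal entries are $v_i=h(d_{2i+2}-d_{2i+1})/\sqrt2$, in the positions $(2i+1,2i+2)$. They have norms $h^{i+1}$, so $r_0\le2h$.

Each $v_i$ is an eigenvector of the corresponding $JJ^{\mathsf H}$, with eigenvalue $h^{2i}$. Hence a sweep divides $v_i$ by $1+h^{2i}/\mu^2$ and changes nothing else in the tuple.

We claim that $r_t\ge h^{t+1}/2$ for $t\le s$. If this holds for all $l<t$, then the damping parameters satisfy $\mu_l\ge25h^{l+1}$. Considering only the entry $v_t$, we get

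$$r_t\ge h^{t+1}\Big(1-\sum_{l<t}\frac{h^{2(t-l-1)}}{625}\Big)\ge\frac{h^{t+1}}2 .$$

Thus $r_s\ge h^sr_0/4$. The statement follows from $4(1+1/s)^{s/2}<7$. ∎
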